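# Abductive Reasoning in Modal Belnap–Dunn Logic: Classifying Solution Existence over K, D, T, and S4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an observation can be explained from a possibly contradictory theory in the unimodal expansion of the Belnap–Dunn logic BD. Theories consist of global axioms and local facts. Explanations are *terms*, that is, disjunction-free formulas built with ∧, □, and ◇ from a given finite set of one-variable literals. We determine the complexity of solution existence for every vocabulary of satisfiable literal forms, over the frames of each of K, D, T, and S4. The problem is always PSpace-complete, NExpTime-complete, or undecidable. Over D and T, it is undecidable exactly when some literal form admits both classical values and excludes the contradictory one. Over these frames, abduction with the reliability operator ∘ is therefore undecidable, while abduction with the information operator △ is NExpTime-complete, although ∘ is definable from △. Over K, any literal form that excludes the contradictory value causes undecidability. Over S4, the problem is always in NExpTime.

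## 1 Introduction

In logic-based abduction, one is given a theory and an observation and looks for an assumption that is consistent with the theory and, together with it, yields the observation (Eiter and Gottlob 1995). An explanation should state facts rather than list alternatives, so it is usually required to be a conjunction of literals. In propositional logic there are finitely many such conjunctions, and the choice of literals cannot affect decidability. We show that in modal paraconsistent logic it does, and we locate the boundary.

**Abduction in Belnap–Dunn Logic.** The logic BD (Dunn 1976; Belnap 1977) has four values: $\mathbf t$ (told true only), $\mathbf f$ (told false only), $\mathbf b$ (told both), and $\mathbf n$ (told neither). Bienvenu, Inoue, and Kozhemiachenko (2024) use it for abduction from contradictory theories and propose two vocabularies for explanations. One contains $\circ p$, which says that the information on $p$ is reliable. The other contains $\neg\triangle p$, which says that there is no information that $p$ is true.

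They show that the vocabularies solve different problems, that solution existence is $\Sigma^P_2$-complete for both, and that both reduce to classical abduction. The journal version also treats theories with implication. The 2024 paper ends by asking whether decision procedures and complexity results carry over to modal expansions of BD.

**Abduction in Modal Logics.** Cialdea Mayer and Pirri (1995) give tableau methods for classical abduction in K, D, T, and S4. Bienvenu (2009) compares several notions of modal term. We use the disjunction-free one, which corresponds to concepts of the description logic $\mathcal{ALE}$. The interaction of □ and ◇ in such formulas is a known source of complexity (Donini et al. 1992).

When explanations may be arbitrary formulas over a signature, abduction is decidable even for $\mathcal{ALC}$ knowledge bases (Koopmann 2021). The closely related conservativity problem is coNExpTime-complete for K and in ExpSpace for S4 (Ghilardi et al. 2006). These results do not cover terms. Indeed, forbidding disjunction can destroy decidability, as Botoeva et al. (2019) showed for query inseparability.

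**Example 1.** In every state of a plant, the main pump or the spare pump runs: $p\vee q$. One log says that the main pump is off in some next state: $\Diamond\neg p$. Another says that the spare pump is off in all next states: $\Box\neg q$. Classically, this is inconsistent.

In modal BD, the observation $\Diamond q$ is explained by $\Box{\circ}p$ and also by $\Diamond\neg\triangle p$. It is not explained by $\Diamond{\circ}p$, since the reliable state need not be the logged one.

**Contributions.** We classify solution existence for all vocabularies of satisfiable one-variable literal forms over K, D, T, and S4 (Theorem 1). The proof has four main parts.

- Two terms made of alternating boxes and diamonds are forced to advance in lockstep, even on reflexive frames. This gives undecidability over K, D, and T for vocabularies such as that of ∘.
- Over D and T, all other vocabularies give each consistent term a most informative model. This bounds the modal depth of solutions despite the global axioms.
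- Over K, dead ends can simulate classical variables that explanations cannot set directly. This makes △ undecidable as well.
- Over S4, alternations collapse and exponentially large solutions suffice for every vocabulary.

The classical modal case is covered by the same arguments (Corollary 1).

**Plan of the Paper.** Section 2 introduces the logic. Section 3 defines abduction problems and states the classification. Section 4 treats the undecidable cases and Section 5 the decidable ones. Section 6 discusses consequences and open questions.

## 2 Modal BD and Signed Literals

Formulas of modal BD can be put in negation normal form (Priest 2008; Odintsov and Wansing 2010), and entailment preserves being at least true. We therefore need only truth conditions, and a literal form is determined by the set of values that make it true.

**Definition 1.** A *sign* is a non-empty set $S\subseteq\mathbf 4=\{\mathbf t,\mathbf f,\mathbf b,\mathbf n\}$. A *literal* is an expression $S{:}p$, where $p$ is a variable. *Signed formulas* are built from literals and $\top$ with $\wedge,\vee,\Box,\Diamond$.

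A *model* is a Kripke frame $(W,R)$ with a valuation $v:W\times\mathsf{Prop}\to\mathbf 4$. The literal $S{:}p$ is *true* at $w$ if $v(w,p)\in S$, and truth extends to signed formulas by the usual Kripke clauses.

A *BD-formula* is a $\top$-free signed formula whose literals have the form $p:=\{\mathbf t,\mathbf b\}{:}p$ or $\neg p:=\{\mathbf f,\mathbf b\}{:}p$.

The vocabulary of ∘ adds to $p$ and $\neg p$ the literals $\circ p=\{\mathbf t,\mathbf f\}{:}p$ and $\bullet p=\{\mathbf b,\mathbf n\}{:}p$. The vocabulary of △ adds $\neg\triangle p=\{\mathbf f,\mathbf n\}{:}p$ and $\neg\triangle\neg p=\{\mathbf t,\mathbf n\}{:}p$.

**Convention 1.** We use K, D, T, and S4 for the classes of all, serial, reflexive, and reflexive transitive frames, and $\Lambda$ for any of the four. A *model of* $\Gamma$ makes $\Gamma$ true at every world. *Depth* means modal depth. We write $p^{\mathbf b}$ for $p\wedge\neg p$, which is true exactly when $p$ has value $\mathbf b$. For a BD-formula $\chi$, we obtain ${\sim}\chi$ by complementing signs and dualising connectives. It is true exactly where $\chi$ is not.

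The *information order* has least element $\mathbf n$, greatest element $\mathbf b$, and incomparable $\mathbf t,\mathbf f$. Raising values in this order preserves the truth of BD-formulas. At a world that sees only itself and gives $\mathbf b$ to all variables, every BD-formula is true. We call such a world *trivial*.

**Lemma 1.** *Let $\Lambda\in\{\mathrm K,\mathrm D,\mathrm T\}$. Suppose that a set $\Gamma$ of BD-formulas is true at all worlds within $k$ steps of $w$ in a $\Lambda$-model. Making all other worlds trivial yields a $\Lambda$-model of $\Gamma$ in which the same signed formulas of depth at most $k$ are true at $w$.*

*Proof.* All BD-formulas are true at the changed worlds. By induction on formulas, a BD-formula true at an unchanged world stays true. A formula of depth at most $k$ evaluated at $w$ inspects only unchanged worlds. ∎

## 3 Abduction in Modal BD

**Definition 2 (Problems and solutions).** A *vocabulary* $\mathcal V$ is a set of signs. A *$\mathcal V$-problem* is a tuple $\langle\Gamma,\Delta,\chi,\mathsf H\rangle$, where

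- $\Gamma$ (the *axioms*) and $\Delta$ (the *facts*) are finite sets of BD-formulas;
- $\chi$ (the *observation*) is a BD-formula;
- $\mathsf H$ (the *hypotheses*) is a finite set of literals with signs in $\mathcal V$.

*Terms* are built from $\mathsf H\cup\{\top\}$ with $\wedge,\Box,\Diamond$. A term $\tau$ is a *solution over* $\Lambda$ if $\Delta\cup\{\tau\}$ is true at some world of some $\Lambda$-model of $\Gamma$, and $\chi$ is true at every such world. We allow $\top$ to be a solution.

**Convention 2.** We use $\top$ in axioms as a name for a fresh variable. This does not change the solutions, because that variable can be raised to $\mathbf b$ everywhere. We let $d\ge1$ be the least positive bound on the depths of the formulas in $\Gamma\cup\Delta\cup\{\chi\}$.

**Definition 3.** The *consistency signs* are $\{\mathbf t,\mathbf f\}$ and $\{\mathbf t,\mathbf f,\mathbf n\}$. A vocabulary is *tolerant* if all its signs contain $\mathbf b$, *explosive* if it contains a consistency sign, and *intermediate* otherwise.

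The consistency signs are those $S$ for which $S{:}p$ is compatible with $p$ and with $\neg p$, but not with both. This is the characteristic property of consistency operators in logics of formal inconsistency (Carnielli, Coniglio, and Marcos 2007).

**Theorem 1.** *For every vocabulary $\mathcal V$ and every $\Lambda\in\{\mathrm K,\mathrm D,\mathrm T,\mathrm{S4}\}$, deciding whether a $\mathcal V$-problem has a solution over $\Lambda$ is complete for the class shown in Table 1.*

| Vocabulary | K | D | T | S4 |
|---|---|---|---|---|
| tolerant (e.g. $p,\neg p,\bullet p$) | PSpace | PSpace | PSpace | PSpace |
| intermediate (e.g. that of △) | RE | NExpTime | NExpTime | NExpTime |
| explosive (e.g. that of ∘) | RE | RE | RE | NExpTime |

*Table 1: Complexity of solution existence. RE is the class of recursively enumerable problems, so these entries are undecidable.*

With two bits per variable, signed formulas become classical modal formulas. Hence it is decidable whether a given term is a solution, and solution existence is always in RE. The rest of Theorem 1 follows from Theorems 2–6.

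Several proofs use one construction, a term version of Dunn's (1995) canonical frame for positive modal logic. Fix a problem and $\Lambda$.

**Definition 4.** For terms $\sigma,\rho$, write $\sigma\vdash\rho$ if $\rho$ is true wherever $\sigma$ is, in all $\Lambda$-models of $\Gamma$. A *filter* is a set of terms that contains $\top$ and is closed under $\wedge$ and $\vdash$. We use the filters
$$x_\tau=\{\rho\mid\tau\vdash\rho\},\qquad x^\Box=\{\sigma\mid\Box\sigma\in x\}.$$
Write $x\to y$ if $x^\Box\subseteq y$ and $\Diamond\sigma\in x$ for every $\sigma\in y$.

**Lemma 2.**

1. *If $\Diamond\sigma\in x$ and $y$ is the filter generated by $x^\Box\cup\{\sigma\}$, then $x\to y$. In particular, $x\to x^\Box$ whenever $\Diamond\top\in x$.*
2. *Let each world $u$ of a model carry a filter $x(u)$. Suppose that the hypotheses in $x(u)$ are true at $u$, that $x(u)^\Box\subseteq x(u')$ for all successors $u'$, and that for each $\Diamond\sigma\in x(u)$ there is a successor $u'$ with $\sigma\in x(u')$. Then every term in $x(u)$ is true at $u$.*
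3. *Let $\Lambda\ne\mathrm K$, and let $\tau$ be true somewhere in a $\Lambda$-model $\mathfrak M$ of $\Gamma$. The filters reachable from $x_\tau$ form a $\Lambda$-frame $\mathfrak F_\tau$ under $\to$. Every term in these filters is true somewhere in $\mathfrak M$.*

*Proof.* For 1, if $\rho\in y$, then $\sigma'\wedge\sigma\vdash\rho$ for some $\Box\sigma'\in x$. Hence $\Box\sigma'\wedge\Diamond\sigma\vdash\Diamond\rho$. Statement 2 follows by induction on terms.

For 3, seriality follows from 1. Reflexivity over T and S4 follows from $\Box\sigma\vdash\sigma\vdash\Diamond\sigma$. Transitivity over S4 follows from $\Box\sigma\vdash\Box\Box\sigma$ and $\Diamond\Diamond\sigma\vdash\Diamond\sigma$. Finally, if a filter containing $\sigma$ is reached in $k$ steps, then $\tau\vdash\Diamond^k\sigma$. ∎

## 4 Undecidability of Solution Existence

Throughout this section, $S\in\mathcal V$ is a sign with $\mathbf b\notin S$, and $[p]$ abbreviates $S{:}p$. Thus $[p]$ and $p^{\mathbf b}$ are never true together. When worlds carry filters, we say that $p$ is valued *canonically* if it has a fixed value from $S$ where the filter contains $[p]$, and value $\mathbf b$ elsewhere.

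### 4.1 Grids from Terms

A *tiling system* consists of a finite set $A$ of tiles, relations $\mathsf{Hor},\mathsf{Ver}\subseteq A^2$, a tile $a_{\rm in}$, and sets $\mathsf{Fin},\mathsf{Last}\subseteq A$. A *tiling* is a finite array $(a_{i,j})_{0\le i\le n,\,0\le j\le n'}$ such that

- $(a_{i,j},a_{i,j+1})\in\mathsf{Hor}$ and $(a_{i,j},a_{i+1,j})\in\mathsf{Ver}$ whenever these are defined;
- $a_{0,0}=a_{\rm in}$ and $a_{n,0}\in\mathsf{Fin}$;
- $a_{i,j}\in\mathsf{Last}$ iff $j=n'$.

Existence of a tiling is RE-complete by the standard encoding of Turing machines (cf. van Emde Boas 1997). Rows are successive configurations, $a_{\rm in}$ forces the initial one, $\mathsf{Last}$ marks a right margin that the head may not enter, and $\mathsf{Fin}$ marks halting on the first cell.

By deleting useless pairs, we may assume that $\mathsf{Ver}$ never relates a tile in $\mathsf{Last}$ and a tile outside it. By taking three copies of $A$, we may also assume that tiles have *phases* in $\mathbb Z_3$, which $\mathsf{Hor}$ preserves and $\mathsf{Ver}$ increases by one. A pair $(a,a')\notin\mathsf{Ver}$ is a *clash* if the phase of $a'$ is that of $a$ plus one.

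Both of our reductions follow one scheme. It uses tiles as variables and has nonterminals $\mathit{Row}_a$ and $\mathit{Grid}_a$ for $a\in A$. Its parameters are:

- a number $L\geq1$;
- an operator $\blacklozenge$ on terms such that $\blacklozenge\sigma$ implies $\Diamond^L\sigma$;
- a term $\gamma$, and formulas $X^+,X^-$ for each nonterminal $X$, such that
$$\gamma,\ X^+,\ X^-\ \text{ are never all true at one world.}\tag{†}$$

The *$X$-terms* are the terms generated from $X$ by these productions:
$$\begin{aligned}
\mathit{Row}_a&\Rightarrow\gamma\wedge[a]&&(a\in\mathsf{Last})\\
\mathit{Row}_a&\Rightarrow\gamma\wedge[a]\wedge\Box^L\blacklozenge\mathit{Row}_{a'}&&(a\notin\mathsf{Last},\ (a,a')\in\mathsf{Hor})\\
\mathit{Grid}_a&\Rightarrow\gamma\wedge\mathit{Row}_a&&(a\in\mathsf{Fin})\\
\mathit{Grid}_a&\Rightarrow\gamma\wedge\mathit{Row}_a\wedge\blacklozenge\mathit{Grid}_{a'}&&((a,a')\in\mathsf{Ver}).
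\end{aligned}$$
Put $Z=\mathit{Grid}_{a_{\rm in}}$. The *dual* $\eta^\partial$ of a right-hand side $\eta$, or of a part of one, is obtained by replacing $\wedge$ with $\vee$, swapping $\Box$ and $\Diamond$, and replacing $[p]$ with $p^{\mathbf b}$ and $X$ with $X^-$.

The observation is a fresh variable $o$, and $\Gamma_0$ consists of the following axioms:

- **(P)** $X^+\vee\eta^\partial$ for each production $X\Rightarrow\eta$;
- **(C)** $a^{\mathbf b}\vee\Box^L(a')^{\mathbf b}$ for each clash $(a,a')$;
- **(O)** $Z^-\vee o$.

**Lemma 3.** *In every model of $\Gamma_0$, the following hold.*

1. *Wherever an $X$-term is true, $X^+$ is true and $X^-$ is not. In particular, $o$ is true wherever a $Z$-term is.*
2. *If a $Z$-term is true somewhere, then there is a tiling.*

*Proof.* For 1, we use induction on the derivation of the term, which begins with some $X\Rightarrow\eta$. Each $[p]$ excludes $p^{\mathbf b}$. By the induction hypothesis, the term substituted for a nonterminal $Y$ excludes $Y^-$. Exclusion passes through dual connectives, so the whole term excludes $\eta^\partial$. Now apply (P) and (†).

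For 2, a $Z$-term lists rows $a_{i,0}a_{i,1}\dots$ for $0\le i\le n$, with phases increasing by one. These satisfy all conditions on a tiling, except perhaps equal length and vertical matching. Let $\rho_{i,j}$ be the row subterm starting at $a_{i,j}$, and fix $i<n$. We show by induction on $j$ that, until the rows end, there are worlds $u\,R^L\,u'$ with $\rho_{i,j}$ true at $u$ and $\rho_{i+1,j}$ true at $u'$. For $j=0$, they are provided by the last production.

Given such worlds, (C) yields $(a_{i,j},a_{i+1,j})\in\mathsf{Ver}$. So both rows end at $j$ or both continue. If they continue, then $\Box^L\Diamond^L\rho_{i,j+1}$ is true at $u$. Hence $u'$ has an $L$-step successor $u''$ satisfying $\rho_{i,j+1}$. As $\Box^L\Diamond^L\rho_{i+1,j+1}$ is true at $u'$, the world $u''$ has an $L$-step successor satisfying $\rho_{i+1,j+1}$. ∎

Conversely, given a tiling, define its *grid frame*. The worlds are the cells, and $c$ sees every cell $c+\delta$ with
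$$\delta\in\{(0,0),\ (0,1),\ (1,0),\ (-1,1)\}.$$

**Lemma 4.** *The grid frame is reflexive, and no edge carries a clash. Moreover, suppose that a model contains the cells and that, at each cell $c$:*

- *$\gamma\wedge[a_c]$ is true;*
- *the $L$-step successors of $c$ are exactly its grid successors;*
- *$\blacklozenge\sigma$ is true whenever $\sigma$ is true at a grid successor.*

*Then some $Z$-term is true at $(0,0)$.*

*Proof.* Only $\delta=(1,0)$ increases the phase by one, and such edges respect $\mathsf{Ver}$. The set of displacements is closed under $\delta\mapsto(0,1)-\delta$. So if $c$ is not in the last column, every grid successor of $c$ sees $c+(0,1)$. By induction from right to left, each cell satisfies the term for the rest of its row. Induction on the first column, from row $n$ to row $0$, gives the $Z$-term. ∎

### 4.2 Explosive Vocabularies

**Theorem 2.** *If $\mathcal V$ is explosive, then solution existence is RE-hard over K, D, and T, even when $\Delta=\varnothing$ and the observation is a variable.*

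*Proof.* Adding the axiom $\Diamond\top$ reduces D to K, so let $\Lambda\in\{\mathrm D,\mathrm T\}$. Let $S$ be a consistency sign. With a fresh variable $p_X$ for each nonterminal, set
$$L=1,\quad\blacklozenge=\Diamond,\quad\gamma=\bigwedge_X[p_X],\quad X^+=p_X,\quad X^-=\neg p_X.$$
Then (†) holds. Let $\mathsf H$ consist of all $[a]$ and $[p_X]$. We show that $\langle\Gamma_0,\varnothing,o,\mathsf H\rangle$ has a solution iff there is a tiling.

Given a tiling, take its grid frame. Give $a$ the value $\mathbf t$ at cells with tile $a$ and $\mathbf b$ elsewhere. Give $o$ and all $p_X$ the value $\mathbf t$ everywhere. By Lemma 4, this is a reflexive model of $\Gamma_0$ in which a $Z$-term is true. By Lemma 3, that term is a solution.

Conversely, let $\tau$ be a solution. Define a valuation on $\mathfrak F_\tau$ as follows.

- Tiles are valued canonically.
- At $x$, the variable $p_X$ has value $\mathbf b$ if $[p_X]\notin x$. Otherwise, it has value $\mathbf t$ if $x$ contains an $X$-term and $\mathbf f$ if not.
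- The variable $o$ has value $\mathbf t$ if $x$ contains a $Z$-term and $\mathbf f$ if not.

Since $\mathbf t,\mathbf f\in S$, Lemma 2 shows that $\tau$ is true at $x_\tau$. Also, $X^+$ is true where the filter contains an $X$-term, and $X^-$ is true elsewhere. This gives (O). If (C) failed at $x$, then $[a]\wedge\Diamond[a']\in x$ for some clash, contradicting Lemma 2(3).

For (P), say that $x$ *matches* a part $\eta$ of a right-hand side if $x$ contains a term obtained from $\eta$ by replacing each nonterminal $Y$ with a $Y$-term. We claim:
$$\text{if $x$ does not match $\eta$, then $\eta^\partial$ is true at $x$.}\tag{∗}$$
For hypotheses and nonterminals, this follows from the valuation. If $x$ does not match a conjunction, it does not match some conjunct. If $x$ does not match $\Diamond\eta$, then no $y$ with $x\to y$ matches $\eta$. If $x$ does not match $\Box\eta$, then its successor $x^\Box$ does not match $\eta$. This proves (∗) by induction.

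For a production $X\Rightarrow\eta$, either $x$ matches $\eta$ and $X^+$ is true, or $\eta^\partial$ is true. So we have a $\Lambda$-model of $\Gamma_0$. As $\tau$ is a solution, $o$ is true at $x_\tau$. Hence $x_\tau$ contains a $Z$-term, which is true there. Lemma 3 gives a tiling. ∎

### 4.3 Frames with Dead Ends

Without a consistency sign, no hypothesis can make a variable classical while leaving its value open. Over K, the presence or absence of dead ends can play this role.

Simulating variables by dead ends is a familiar device (cf. Chagrov and Rybakov 2003). Here it is not enough, because a term such as $\Box\Box\Diamond\top$ can rule out dead ends directly. We therefore record information in whether two kinds of dead end lie above *one* successor. This resembles the hidden concepts of Lutz and Wolter (2017).

**Theorem 3.** *If $\mathcal V$ is not tolerant, then solution existence is RE-hard over K, even when $\Delta=\varnothing$ and the observation is a variable.*

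*Proof.* List the nonterminals as $X_2,\dots,X_\ell$, put $L=\ell+2$, and take fresh variables $e,m,s$. Let $\mathsf H$ consist of $[e],[m],[s]$ and all $[a]$. For $1\le j\le\ell$, define
$$\mathsf{end}_j=\Diamond^j\Box s^{\mathbf b},\qquad\mathsf{go}_j=\Box^j\Diamond\top,\qquad\mathsf{only}_j=e^{\mathbf b}\wedge\mathsf{end}_j\wedge\bigwedge_{i\ne j}\mathsf{go}_i.$$
Let $\blacklozenge$ be the $L$-fold iterate of $\sigma\mapsto[m]\wedge\Diamond\sigma$, and set
$$\gamma=[e]\wedge\bigwedge_{k=1}^L\Box^k[s],\qquad X_j^+=\Box(\mathsf{go}_1\vee\mathsf{go}_j),\qquad X_j^-=e^{\mathbf b}\vee\Diamond(\mathsf{end}_1\wedge\mathsf{end}_j).$$
If $\gamma$ is true at $w$, then any world fewer than $L$ steps from $w$ that satisfies $\Box s^{\mathbf b}$ is a dead end. So $\mathsf{end}_j$ and $\mathsf{go}_j$ exclude each other at the successors of $w$, and (†) follows. Let $\Gamma$ extend $\Gamma_0$ with

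- **(M)** $m^{\mathbf b}\vee\Diamond\top$;
- **(E)** $e^{\mathbf b}\vee\big(\Diamond^L\top\wedge\bigwedge_{j=1}^\ell\Diamond\mathsf{only}_j\big)$.

We show that $\langle\Gamma,\varnothing,o,\mathsf H\rangle$ has a solution iff there is a tiling.

*From a tiling to a solution.* Subdivide every edge of the grid frame, including the loops, into a path of length $L$. To each cell, attach paths of lengths $2,\dots,\ell+1$ that finish in dead ends. Make $[s]$ true everywhere, $[m]$ true at cells and subdivision points, and $[e]$ and $[a_c]$ true at each cell $c$. All other values are $\mathbf b$.

The first world on an attached path of length $j+1$ satisfies $\mathsf{only}_j$. Every other successor of a cell satisfies $\mathsf{go}_1$. Hence (E) and all $X_j^+$ are true at cells. At other worlds, $e^{\mathbf b}$ makes (E) and (P) true. Axioms (M) and (O) are immediate.

The attached paths are shorter than $L$, so Lemma 4 applies. It gives (C) and a $Z$-term true at $(0,0)$. By Lemma 3, that term is a solution.

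*From a solution to a tiling.* Let a solution $\tau$ be true at $w_0$ in a model $\mathfrak M$ of $\Gamma$. We build a model $\mathfrak N$ with two kinds of worlds.

- A *pair* $(w,x)$ consists of a world $w$ of $\mathfrak M$ and a filter $x$ whose terms are all true at $w$. It carries $x$. It sees the pair $(w',y)$ if $wRw'$ and either $y=x^\Box$ or $x\to y$.
- For each pair $(w,x)$ with $[e]\in x$, and each $j\ge2$ such that $x$ contains no $X_j$-term, we add a *$j$-fork* as a new successor of $(w,x)$. By (E), we can choose successors $w_1,w_j$ of $w$ satisfying $\mathsf{only}_1$ and $\mathsf{only}_j$. The fork carries $x^\Box$ and sees the pairs seen by $(w_1,x^\Box)$ or $(w_j,x^\Box)$.

In the second clause, $[e]\notin x^\Box$, since $e^{\mathbf b}$ is true at $w_1$. So no fork carries $[e]$, and the two pairs merged by a fork have no forks of their own.

Value the variables of $\mathsf H$ canonically. Give $o$ the value $\mathbf t$ where the filter contains a $Z$-term and $\mathbf f$ elsewhere. Lemma 2(2) applies: if $\Diamond\sigma\in x$, then the filter generated by $x^\Box\cup\{\sigma\}$ is true at any successor of $w$ satisfying $\sigma$. So $\tau$ is true at $(w_0,x_\tau)$.

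To verify $\Gamma$, we use two observations on paths.

1. Every path in $\mathfrak M$ from $w$ lifts to a path from $(w,x)$ carrying $x,x^\Box,x^{\Box\Box},\dots$
2. Every path in $\mathfrak N$ projects to a path in $\mathfrak M$ along which the corresponding filters are true. A pair is sent to its first component. A fork is sent to $w_1$ or $w_j$, choosing one that sees the next world if there is one.

If $p^{\mathbf b}$ (for $[p]\in\mathsf H$) or $\Diamond\top$ is true at the projection of a world, it is true at that world. Hence (C) and (M) hold throughout $\mathfrak N$. It also follows that each of $\Diamond^L\top$, $\mathsf{go}_j$, $\mathsf{end}_j$, and $\mathsf{only}_j$ is true at $(w,x)$ if it is true at $w$. So (E) holds at pairs. It holds at forks because of $e^{\mathbf b}$.

The successors of a $j$-fork are exactly those of the two merged pairs. Thus the fork satisfies $\mathsf{end}_1\wedge\mathsf{end}_j$, and it satisfies $\mathsf{go}_i$ for all $i\notin\{1,j\}$. This has two consequences.

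- If the filter of a world contains no $X_j$-term, then $X_j^-$ is true there, because of $e^{\mathbf b}$ or a $j$-fork.
- If the filter contains an $X_j$-term, then $X_j^+$ is true there. Indeed, the world is a pair $(w,x)$, and $X_j^+$ is true at $w$ by Lemma 3. So its pair successors satisfy $\mathsf{go}_1\vee\mathsf{go}_j$. Its forks are $i$-forks with $i\ne j$, and these satisfy $\mathsf{go}_j$.

In particular, (O) holds. Axiom (P) is trivial where $[e]$ is not in the filter. Where it is, we repeat the proof of (∗), checking the two modal steps.

Every diamond in a production occurs in the form $[m]\wedge\Diamond\eta$. If $[m]$ is missing from the current filter $y$, the dual is true. Otherwise $\Diamond\top\in y$ by (M), so every successor carries some $y'$ with $y\to y'$, as the step requires.

Every box belongs to a run $\Box^k$, with $k\le L$, that starts at the top level of the production. By (E) and observation 1, there is a path of length $k$ carrying $x,x^\Box,\dots$, as this step requires.

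Thus $\mathfrak N$ is a model of $\Gamma$, so $o$ is true at $(w_0,x_\tau)$. Hence $x_\tau$ contains a $Z$-term, and Lemma 3 gives a tiling. ∎

## 5 Complexity of the Decidable Cases

### 5.1 Tolerant Vocabularies

We use the fact that classical satisfiability is PSpace-complete in K, D, T, and S4 (Ladner 1977; Halpern and Moses 1992).

**Theorem 4.** *If $\mathcal V$ is tolerant, then solution existence is PSpace-complete over K, D, T, and S4.*

*Proof.* A trivial world satisfies $\Gamma$, $\Delta$, and all terms, so only entailment matters. Let
$$\theta=\bigwedge_{i=0}^d\Box^i\Big(\Diamond\top\wedge\bigwedge\mathsf H\Big).$$
Suppose that $\theta$ is not a solution, and take a countermodel. Apply Lemma 1 with $k=d$ or, over S4, pass to the generated submodel. Now $\Diamond\top\wedge\bigwedge\mathsf H$ is true everywhere, hence so is every term. Thus there is no solution at all.

By the same model transformations, $\theta$ is a solution iff $\theta\wedge\bigwedge\Delta\wedge\bigwedge_{i\le d}\Box^i\bigwedge\Gamma\wedge{\sim}\chi$ is unsatisfiable over $\Lambda$. This can be tested in PSpace.

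For hardness, let $\chi$ be a classical formula in negation normal form. Let $\Delta=\mathsf H=\varnothing$, and let $\Gamma$ consist of $\Diamond\top$ and $p\vee\neg p$ for each variable $p$ of $\chi$. All terms are true in all models of $\Gamma$. Every such model lies above a two-valued one in the information order on these variables. So a solution exists iff $\chi$ is classically valid on the serial frames in $\Lambda$. ∎

### 5.2 Bounding the Depth

**Lemma 5.** *Let $\Lambda\in\{\mathrm D,\mathrm T\}$, and suppose that $\mathcal V$ is not explosive. Every solvable $\mathcal V$-problem has a solution of depth at most $2d$.*

*Proof.* Let $\tau$ be a solution. Up to logical equivalence, there are finitely many terms of depth at most $k$. So each filter $x$ contains a strongest such term, which we denote by $x|_k$. If $x|_k$ is true at $w$ and $k\ge1$, then:

- (a) $x^\Box|_{k-1}$ is true at every successor of $w$;
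- (b) whenever $x\to y$, the term $y|_{k-1}$ is true at some successor of $w$.

For $x$ in $\mathfrak F_\tau$ and a variable $p$, consider the intersection of all $S$ with $S{:}p\in x$, taken to be $\mathbf 4$ if there are none. It is non-empty by Lemma 2(3). If it contains $\mathbf t$ and $\mathbf f$, then it contains $\mathbf b$, because $\mathcal V$ has no consistency sign. Hence it has a greatest element in the information order. Let $\mathfrak C$ be the model on $\mathfrak F_\tau$ with these greatest values.

*Claim. If $x|_k$ and a BD-formula $\phi$ of depth at most $k$ are true at a world $w$ of some model, then $\phi$ is true at $x$ in $\mathfrak C$.*

We argue by induction on $\phi$. Literals follow from the choice of values, and $\wedge,\vee$ are immediate. For diamonds, use (a) and $x\to x^\Box$. For boxes, use (b). This proves the Claim.

By Lemma 2(3), each $x|_d$ is true somewhere in a model of $\Gamma$. So $\mathfrak C$ is a model of $\Gamma$.

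We now show that $x_\tau|_{2d}$ is a solution. It is consistent with the theory because it follows from $\tau$. Suppose that at a world $w_0$ of a $\Lambda$-model $\mathfrak M$ of $\Gamma$, both $\Delta$ and $x_\tau|_{2d}$ are true, but $\chi$ is not.

Extend $\mathfrak C$ by all triples $(w,x,i)$ such that $0\le i\le d$, $x$ is in $\mathfrak C$, and $x|_{2d-i}$ is true at $w$ in $\mathfrak M$. A triple has the valuation of $w$, and its successors are as follows.

- For $i<d$, it sees all triples $(w',y,i+1)$ with $wRw'$ and $x\to y$.
- For $i=d$, it sees all $y$ in $\mathfrak C$ with $x\to y$.
- If $\Lambda=\mathrm T$, it also sees itself.

By (a) and (b), when $i<d$, every successor of $w$ and every successor of $x$ occurs in some successor of $(w,x,i)$. So we have a $\Lambda$-model, and Lemma 2(2) makes $\tau$ true at $(w_0,x_\tau,0)$. Induction also shows that $(w,x,i)$ and $w$ agree on formulas of depth at most $d-i$. Hence $\Delta$ is true at $(w_0,x_\tau,0)$ and $\chi$ is not.

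Finally, every BD-formula $\phi$ of depth at most $d$ that is true at $w$ is true at $(w,x,i)$. We use induction on $\phi$, where only the modal cases with $i=d$ need comment. There $x|_d$ is true at $w$, so the Claim makes $\phi$ true at $x$. The triple has the same successors as $x$, apart from its own loop over T. For $\phi=\Box\psi$, this loop is handled by $wRw$ and the induction hypothesis.

So the extended model is a model of $\Gamma$, which contradicts that $\tau$ is a solution. ∎

### 5.3 Bounding the Size

We recall the tableau method for $\Lambda\in\{\mathrm D,\mathrm T,\mathrm{S4}\}$ (cf. Halpern and Moses 1992). A set $C$ of signed formulas is *saturated* if it contains both conjuncts of each of its conjunctions and a disjunct of each of its disjunctions. Over T and S4, it must also contain $\phi$ whenever it contains $\Box\phi$. Put
$$C^\Box=\{\phi\mid\Box\phi\in C\}\ \text{ over D and T},\qquad C^\Box=\{\Box\phi\mid\Box\phi\in C\}\ \text{ over S4}.$$
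The *demands* of $C$ are $C^\Box$ and the sets $C^\Box\cup\{\phi\}$ for $\Diamond\phi\in C$.

A finite set is satisfiable iff some saturated extension by subformulas has jointly satisfiable literals and only satisfiable demands. Satisfiability is the greatest solution of this condition. Indeed, the saturated sets witnessing any solution form a $\Lambda$-model when $C$ sees $C'$ iff $C^\Box\subseteq C'$. So satisfiability can be decided by iterated elimination, in time polynomial in the total size of the sets reached.

Given signed formulas $\alpha,\beta$, call a term $\tau$ *separating* if $\alpha\wedge\tau$ is satisfiable over $\Lambda$ and $\beta\wedge\tau$ is not. Let $n$ be the total size of $\alpha$, $\beta$, and $\mathsf H$.

**Lemma 6.** *Over D and T, existence of a separating term of depth at most $k$ is decidable in nondeterministic time $2^{\mathrm{poly}(n,k)}$.*

*Proof.* Let $\Phi$ be a set of subformulas of $\beta$, and let $\tau$ be a term of depth at most $k$ that is unsatisfiable with $\Phi$. We show by induction on $k$ that $\tau$ implies a term of depth at most $k$ and size $2^{O(n(k+1))}$ that is still unsatisfiable with $\Phi$. For $k=0$, delete repetitions from $\tau$.

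For $k>0$, let $E$ be the least saturated set containing $\tau$. For each saturated set $C\supseteq\Phi$ of subformulas of $\beta$, the saturated set $E\cup C$ is unsatisfiable. We choose a term $\tau_C$ according to the reason.

- If the literals conflict, let $\tau_C$ be the conjunction of the literals in $E$.
- If the demand for some $\Diamond\sigma\in E$ fails, apply the induction hypothesis to $\sigma\wedge\bigwedge E^\Box$ and $C^\Box$. If this gives $\rho$, let $\tau_C=\Diamond\rho$.
- Otherwise, $\bigwedge E^\Box$ is unsatisfiable with a demand of $C$. If the induction hypothesis gives $\rho$, let $\tau_C=\Box\rho$.

Each $\tau_C$ follows from $\tau$ and is unsatisfiable with $C$. There are at most $2^n$ sets $C$, so $\bigwedge_C\tau_C$ is as required.

Taking $\Phi=\{\beta\}$, we see that it suffices to guess a term $\tau$ of size $2^{O(n(k+1))}$. In the two satisfiability tests, each set reached is the union of a set of subformulas of $\alpha$ or $\beta$ and a part coming from $\tau$. The latter part has a least saturation, has at most $|\tau|+1$ demands, and is empty after $k+1$ steps. So only $2^{\mathrm{poly}(n,k)}$ sets are needed. ∎

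**Lemma 7.** *Over S4, existence of a separating term of any depth is decidable in nondeterministic time $2^{\mathrm{poly}(n)}$.*

*Proof.* Let $\lambda$ range over hypotheses and $\pi$ over conjunctions of distinct hypotheses. Call the terms $\Box\lambda$, $\Box\Diamond\Box\lambda$, and $\Box\Diamond\pi$ *basic*. Up to the order of conjuncts, there are $2^{O(n)}$ of them.

Every term $\Box\sigma$ is equivalent to a conjunction of basic terms. Since $\Box$ is idempotent and distributes over $\wedge$, it suffices to check this for terms $\Box\Diamond\sigma$. In a finite model, such a term says that $\Diamond\sigma$ holds in every visible final cluster. Within a final cluster, modal subterms have the same truth value at all worlds. So there $\Diamond\sigma$ reduces to a conjunction of terms $\Box\lambda$ and $\Diamond\pi$, which does not depend on the cluster. This gives the equivalence on finite models, and hence on all models by the finite model property of S4.

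Thus every term is equivalent to a *normal* term
$$\tau=\pi\wedge\theta\wedge\bigwedge_i\Diamond\tau_i,$$
where $\theta$ is a conjunction of distinct basic terms, and each $\tau_i$ is normal and has the conjuncts of $\theta$ among its own. We view $\tau$ as a finite tree with children $\tau_i$. By the tableau condition, if a saturated set $C$ is satisfiable with $\pi\wedge\theta$ but not with $\tau$, then some $\tau_i$ is unsatisfiable with $C^\Box$.

Let $\tau$ be unsatisfiable with a set $\Phi$ of subformulas of $\beta$. We *prune* $\tau$ for $\Phi$ by keeping $\pi\wedge\theta$ and replacing the children as follows. Consider each saturated set $C\supseteq\Phi$ of subformulas of $\beta$ that is satisfiable with $\pi\wedge\theta$. Choose a proper descendant $\sigma$ of $\tau$ that is unsatisfiable with $C^\Box$ while none of its children is. Prune $\sigma$ for $C^\Box$, and make the result a child of the root.

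By induction and transitivity, the pruned term is normal, follows from $\tau$, and is unsatisfiable with $\Phi$. Its branching is at most $2^n$.

If pruning $\sigma$ for $C^\Box$ leads to a further call for $(C')^\Box$, then $(C')^\Box\supseteq C^\Box$. The inclusion is strict, since some child of $\sigma$ is unsatisfiable with $(C')^\Box$. So the pruned tree has at most $n+2$ levels. Hence it suffices to guess a normal term $\tau$ of size $2^{O(n^2)}$.

In the satisfiability tests, the part of a demand coming from $\tau$ consists of the basic conjuncts of some node, together with either a child of that node, or some terms $\Box\lambda$ and at most one $\pi$. There are $|\tau|\cdot2^{O(n)}$ such parts, so both tests take exponential time. ∎

**Theorem 5.** *Solution existence is in NExpTime over S4 for every vocabulary, and over D and T for every vocabulary that is not explosive.*

*Proof.* Put $\alpha=\bigwedge\Delta\wedge\bigwedge_{i\le2d}\Box^i\bigwedge\Gamma$ and $\beta=\alpha\wedge{\sim}\chi$. Over S4, the solutions are exactly the separating terms, so Lemma 7 applies. Over D and T, the same holds for terms of depth at most $2d$ by Lemma 1, so Lemmas 5 and 6 apply. ∎

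### 5.4 The Matching Lower Bound

**Theorem 6.** *If $\mathcal V$ is not tolerant, then solution existence is NExpTime-hard over D, T, and S4.*

*Proof.* The following problem is NExpTime-complete (Peterson, Reif, and Azhar 2001). Given a propositional formula $\phi(\bar x,\bar u,\bar y,\bar v)$ in negation normal form, with disjoint tuples of variables, are there functions $U,V$ such that $\phi(\mu,U(\mu),\nu,V(\nu))$ holds for all assignments $\mu$ to $\bar x$ and $\nu$ to $\bar y$?

We use the notation of Section 4. For each variable $z$ of $\phi$ and $i\in\{0,1\}$, take variables $z_i,z'_i,h_{z,i}$. Let $\mathsf H$ consist of all $[z_i]$. For a partial assignment $\kappa$, write $[\kappa]=\bigwedge_z[z_{\kappa(z)}]$, where $z$ ranges over its domain.

Obtain $\phi^*$ from $\phi$ by replacing each literal $z$ with $z_0^{\mathbf b}$ and each literal $\neg z$ with $z_1^{\mathbf b}$. If $\kappa$ is total and $[\kappa]\wedge\phi^*$ is true at a world, then $\kappa$ satisfies $\phi$. Set
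$$\begin{aligned}
\Gamma&=\{\phi^*\}\cup\{z_i^{\mathbf b}\vee z'_i\mid\text{all }z,i\},\\
\Delta&=\{\Box\Box h_{z,0}\vee\Box\Box h_{z,1}\mid z\in\bar x\bar y\},\\
\psi(\bar x,\bar u)&=\bigwedge_{z\in\bar x}\bigvee_i(h_{z,i}\wedge z'_i)\wedge\bigwedge_{z\in\bar u}\bigvee_iz'_i,\\
\chi&=\Diamond\Box\,\psi(\bar x,\bar u)\wedge\Box\Diamond\,\psi(\bar y,\bar v).
\end{aligned}$$

Given suitable $U,V$, let
$$\tau=\bigwedge_\mu\Diamond\Box[\mu,U(\mu)]\wedge\bigwedge_\nu\Box\Diamond[\nu,V(\nu)].$$
Wherever $\Delta$ is true, it selects assignments $\mu,\nu$ through the variables $h_{z,i}$. The two corresponding conjuncts of $\tau$ then give $\chi$.

For consistency, take the pairs $(\mu,\nu)$ as worlds, each seeing all $(\mu,\nu')$, and add a root that sees every world. At $(\mu,\nu)$, make $[\mu,U(\mu),\nu,V(\nu)]$ true. All other values of the $z_i$ are $\mathbf b$, and all $z'_i$ and $h_{z,i}$ are $\mathbf t$ everywhere. This is an S4-model of $\Gamma$ with $\Delta$ and $\tau$ true at the root.

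Conversely, let $\tau$ be a solution, and fix $\mu,\nu$. Define a valuation on $\mathfrak F_\tau$ as follows.

- The $z_i$ are valued canonically.
- The variable $z'_i$ is $\mathbf t$ where the filter contains $[z_i]$, and $\mathbf f$ elsewhere.
- The variable $h_{z,i}$ is $\mathbf t$ everywhere if $\mu$ or $\nu$ gives $z$ the value $i$, and $\mathbf f$ everywhere otherwise.

By Lemma 2(3), the hypotheses in each filter are jointly true at a world satisfying $\phi^*$. By monotonicity, $\phi^*$ is true at that filter. So we have a model of $\Gamma$ with $\Delta$ and $\tau$, and hence $\chi$, true at $x_\tau$.

The first conjunct of $\chi$ gives a filter $y$ with $x_\tau\to y$ and $[\mu,\kappa]\in y^\Box$ for some assignment $\kappa$ to $\bar u$. So $\tau\vdash\Diamond\Box[\mu,\kappa]$. The second gives a filter $y'$ with $x_\tau^\Box\to y'$ and $[\nu,\kappa']\in y'$ for some assignment $\kappa'$ to $\bar v$. So $\tau\vdash\Box\Diamond[\nu,\kappa']$.

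The first entailment does not mention $\nu$, and the second does not mention $\mu$. We can therefore choose functions $U,V$ such that $\tau\vdash\Diamond\Box[\mu,U(\mu)]$ and $\tau\vdash\Box\Diamond[\nu,V(\nu)]$ for all $\mu,\nu$. Then $\tau\vdash\Diamond\Diamond[\mu,U(\mu),\nu,V(\nu)]$. Since $\tau$ is true in some model of $\phi^*$, each of these assignments satisfies $\phi$. ∎

This completes the proof of Theorem 1. We record what the arguments give for two-valued models.

**Corollary 1.** *If models are two-valued and $\mathsf H$ is a given finite set of propositional literals, then solution existence is RE-complete over K, D, and T, and NExpTime-complete over S4.*

*Proof.* In Theorems 2 and 6, read $[p]$ as $p$ and $p^{\mathbf b}$ as $\neg p$, using $\mathbf t$ for the fixed value from $S$ and $\mathbf f$ for $\mathbf b$. In Theorem 2, also omit $\gamma$ and the hypotheses $[p_X]$, since (†) now holds without them. The variable $p_X$ is then $\mathbf t$ exactly where the filter contains an $X$-term. For the S4 upper bound, add the conjuncts $\Box\,\{\mathbf t,\mathbf f\}{:}p$ to $\alpha$ and apply Lemma 7. ∎

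## 6 Discussion and Future Work

For solution existence with disjunction-free terms, Table 1 settles the question of Bienvenu, Inoue, and Kozhemiachenko over K, D, T, and S4. Over S4, the propositional picture survives: ∘, △, and classical abduction have the same complexity. Over K, all three are undecidable.

Over D and T, they come apart. Abduction with △ is decidable, whereas its classical counterpart is not, so translating it into classical abduction does not by itself give a decision procedure. Moreover, no computable translation from ∘-problems to △-problems preserves the existence and non-existence of solutions over these frames. The definition of ∘ from △ uses a disjunction, and terms cannot simulate it.

Several questions remain. We have not treated the recognition of minimal solutions, the relevance of hypotheses, or notions of term that allow disjunction under modalities. Theories with implication also need new arguments, since Lemmas 1 and 5 rely on the monotonicity of BD-formulas. Finally, symmetric frames fall outside both of our methods. There $\Diamond\Box\sigma$ implies $\sigma$, which invalidates the grid construction, while alternations do not collapse as they do in S4.
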